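# Computation-Rate Theorems for Multirate Digital Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-rate theorem gives the number of bits per second that a stabilizing controller must receive. We ask how many logic operations per second it must execute. Controllers are synchronous multirate Boolean circuits, and their worst-case gain must be polynomial in a parameter $M$ that bounds the size and conditioning of the plant. All rates are stated up to powers of $\log M$.

Consider diagonalizable plants whose poles lie in a fixed double sector about the real axis, and which an unrestricted controller can regulate with gain $M$. If the unstable poles have real parts $\lambda_1\ge\dots\ge\lambda_k$, then $\sum_i i\lambda_i$ operations per second always suffice, and for every such pole set some plant needs that many. We also determine the worst-case rate for each number of layers. With high probability, a random rotation of the actuators of any such plant forces a rate of at least $\sum_i\sqrt i\,\lambda_i$.

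This last exponent is attained. For an $n$-state, fully measured plant with $\|A\|\le1$, with $\sum_i\lambda_i$ proportional to $n$, and with a random orthogonal input matrix, the optimal rate is $n^{3/2}$ with high probability. This is less than the cost of one dense matrix–vector product per second, because the controller has the plant do the multiplications.

## I. Introduction

A feedback loop can fail because its communication link is too slow or because its processor is too slow. For the link there is a sharp threshold. If the unstable poles have real parts $\lambda_1\ge\dots\ge\lambda_k$, the critical rate is $h=\sum_i\lambda_i$ nats per second [2], [3]. We know of no published counterpart for the processor.

Verhoek and Matni [1] treat processor speed as an explicit constraint. Their Design Meta-Problem tunes the model order, sampling time, horizon and iteration count of a controller so that each update finishes within one sampling period. When this is infeasible, they suggest splitting the controller into layers. Two questions remain. Is infeasibility a property of the plant, or only of the chosen controller family? How much can layering recover?

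Both questions require lower bounds that range over algorithms. It is not enough to bound the cost of multiplying by a gain matrix, because the plant is an analog computer that the controller may use. We show that this effect is real, and we prove bounds that account for it.

*Related work:* Data-rate and rate–cost theorems [2]–[4] constrain information and leave computation free. Hardness results for output feedback [5], [6] concern offline synthesis. Updating slow controller modes less often is an established way to save computation [7], [8], and layered architectures are studied in [9]. These works do not prove computational converses.

Our lower bounds combine circuit counting [10] with the multi-instance argument used for function inversion with advice [11]. They exploit the difficulty of solving linear systems without transpose products [12], [13]. Our general controller borrows bounded noncausal solutions from stable inversion [17] and geometric meshes from fast convolution [18]. Our $n^{3/2}$ controller is a noise-tolerant form of the block Krylov–Hankel factorization in [14], [15]. Plant experiments also serve as matrix–vector products in [16].

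*Contributions:* We work in the multirate circuit model of §II, at polynomial gain and up to logarithmic factors.

- For well-conditioned diagonalizable plants with sectorial poles, the worst-case computation rate is $\sum_i i\lambda_i$. With $\ell$ layers it is the value of a partition problem on the poles (Theorem 1).
- Every such plant needs rate $\sum_i\sqrt i\,\lambda_i$ for most rotations of its actuators (Theorem 2).
- Fully measured plants with $\|A\|\le1$, $h$ proportional to $n$ and a random orthogonal input matrix have optimal rate $n^{3/2}$ with high probability. Two layers attain this rate, while one layer needs $n^2$ (Theorem 3).

*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. We write $X\lesssim Y$ if $X\le C(\log M)^cY$, and $X\asymp Y$ if both directions hold. Constants, including those in $O(\cdot)$, depend only on the fixed parameters $\kappa,\gamma,\theta$ below. Proofs are in the appendices.

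## II. Problem Formulation

### A. Plants

We consider
$$\dot x=Ax+Bu+w,\qquad y=Cx+e,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. A *controller* is a deterministic causal map from $y$ to $u$ with a well-posed closed loop. It has *gain* $G$ if $|x_t|,|u_t|\le G$ for all $t$ whenever $|x_0|\le1$ and $|w_t|,|e_t|\le1$ for all $t$.

**Definition 1.** Fix $\kappa\ge1$. For $M\ge3$, the class $\mathcal P(M)$ consists of the plants with the following properties.

- **(P1)** $n,m,p,\|B\|,\|C\|\le M$, and $A=ZA_0Z^{-1}$ for real matrices with $A_0$ normal and $\|Z\|,\|Z^{-1}\|\le M$.
- **(P2)** Every pole $\mu$ satisfies $1/M\le|\mu|\le M$ and $|\mu|\le\kappa|\operatorname{Re}\mu|$.
- **(P3)** Some controller, of unrestricted complexity, has gain $M$.

The controller in (P3) plays the role of the idealized baseline in [1]. No gap between time scales is assumed. Throughout, $\lambda_1\ge\dots\ge\lambda_k>0$ are the real parts of the unstable poles, counted with multiplicity, and $k\ge1$.

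### B. Digital Controllers

**Definition 2.** A *digital controller* has layers $j=1,\dots,\ell$ with rational periods $\tau_1<\dots<\tau_\ell$, each an integer multiple of the previous one. Layer $j$ is a Boolean circuit of fan-in two with $s_j$ nodes, counting inputs, gates and output registers.

At each time $t\in\tau_j\mathbb N$, layer $j$ reads its inputs. These are binary digits of coordinates of $y_t$ and current register bits of any layer. It overwrites its own registers at time $t+\tau_j$. Registers start at zero. Each register bit may contribute a fixed weight $\pm2^b$ to one coordinate of $u$, and contributions add. The *computation rate* is
$$F=\sum_j s_j/\tau_j .$$

A processor executing $F$ operations per second can meet all of these deadlines [19]. For $\ell=1$ this is the timing constraint of [1]. An arithmetic operation on $O(\log M)$-bit words costs $O(\log^2M)$ gates, so our results can also be read in flops. The circuits may be nonlinear and may depend arbitrarily on the plant. A lookup table is charged at the size of its circuit.

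### C. Problem Statement

Let $F_\ell(G)$ be the infimum of the rates of digital controllers with at most $\ell$ layers and gain $G$. We write $F_\infty(G)$ when the number of layers is free. Digit positions, weight exponents, and the numerators and denominators of periods are required to have modulus at most $G$.

We seek $F_\ell(M^\gamma)$ for fixed $\gamma$. This is the slowest processor that keeps the gain polynomially related to that of the baseline.

## III. The Worst-Case Computation Rate

Divide the ordered poles into at most $\ell$ consecutive groups, ending at indices $0=k_0<k_1<\dots<k_{\ell'}=k$. Define
$$\Phi_\ell=\min\sum_{j=1}^{\ell'}k_j^2\,\lambda_{k_{j-1}+1},\qquad \Phi=\sum_{i=1}^k i\lambda_i,\tag{2}$$
where the minimum is over all such divisions. Clearly $\Phi\le\Phi_\ell$. Take $k_j=\min(2^j-1,k)$ and compare term $j$ with the sum of $i\lambda_i$ over $2^{j-2}<i\le2^{j-1}$. This gives
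$$\Phi_\ell\le16\,\Phi\quad\text{whenever }\ell\ge\log_2(k+1).\tag{3}$$

**Theorem 1.** *There are constants $\gamma_0,c_1$, depending only on $\kappa$, with the following properties.*

*(i) Every plant in $\mathcal P(M)$ satisfies $F_\ell(M^{\gamma_0})\lesssim\Phi_\ell$ for all $\ell$.*

*(ii) Fix $\gamma\ge1$. For every self-conjugate multiset of $k\le M$ unstable poles satisfying (P2), there is a plant in $\mathcal P(M^{c_1})$ with exactly these unstable poles such that $F_\ell(M^\gamma)\gtrsim\Phi_\ell$ for all $\ell$.*

*In particular, if $\gamma\ge c_1\gamma_0$, the plant in (ii) has $F_\ell(M^\gamma)\asymp\Phi_\ell$ and $F_\infty(M^\gamma)\asymp\Phi$.*

To compare this with the data-rate theorem, let $\mathcal N(s)=\#\{i:\lambda_i\ge s\}$. Then
$$h=\int_0^\infty\mathcal N(s)\,ds,\qquad \Phi\le\int_0^\infty\mathcal N(s)^2\,ds=\sum_{i,j}\min(\lambda_i,\lambda_j)\le2\Phi .$$
Communication is paid for once per unstable mode. Computation is paid for once per pair of unstable modes, at the rate of the slower one. The numbers of stable modes, sensors and actuators affect the upper bound only through logarithms.

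Problem (2) acts as a meta-problem for the architecture. Layer $j$ multiplies matrices of order $k_j$ at a loop rate proportional to $\lambda_{k_{j-1}+1}$. For a single loop the worst-case threshold is $k^2\lambda_1$, whatever algorithm the loop runs.

**Table I.** Orders of magnitude for two spectra, with $\ell$ fixed.

| Spectrum | Data rate $h$ | $\Phi_1$ | $\Phi_\ell$ | $\Phi$ |
|---|---|---|---|---|
| $\lambda_i=1$ | $k$ | $k^2$ | $k^2$ | $k^2$ |
| $\lambda_i=i^{-2}$ | $1$ | $k^2$ | $k^{2/\ell}$ | $\log k$ |

In the second row, $k_j=\lfloor k^{j/\ell}\rfloor$ gives the upper bound on $\Phi_\ell$. The lower bound holds because some ratio $(k_j+1)/(k_{j-1}+1)$ is at least $k^{1/\ell}$.

**Remark 1.** The bound $F\gtrsim\Phi$ in (ii) does not need periodicity. It holds for any straight-line program that executes at most $Ft$ gates, sensor-digit reads and actuator-bit writes by time $t$, with time stamps that are ratios of integers at most $G$. Indeed, the count (5) below also applies to the first $s$ instructions of such a program.

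## IV. Lower Bounds via Simulation

Rotate the actuators by a Haar-distributed orthogonal matrix $O$. A closed-loop run can then be simulated by asking for products $q\mapsto Oq$. The next lemma says that few products cannot serve many initial conditions. Its probability bound is small enough to allow a union bound over all small circuits.

**Lemma 1.** *Let $\Pi\in\mathbb R^{r\times n}$ have orthonormal rows, and let $P(s)$ be a matrix polynomial of degree less than $d$. Suppose that*
$$\|\Pi e^{-AT}\|\le\frac1{8G},\qquad\|\Pi e^{-As}B-P(s)\|\le\frac1{16GT}\quad(0\le s\le T).\tag{4}$$
*A deterministic procedure receives independent uniform unit vectors $z^1,\dots,z^\nu\in\mathbb R^r$. It makes at most $r/(2d)$ adaptive queries $q\mapsto Oq$ to an independent Haar matrix $O$. It returns signals $u^1,\dots,u^\nu$ on $[0,T]$, bounded by $2G$, with values in the span of its queries.*

*Then the probability that all $\nu$ solutions of $\dot x=Ax+BOu^i$, $x_0=\Pi^\top z^i$, satisfy $|x_T|\le G$ is at most $e^{-r\nu/4}$.*

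The hard plants of Theorem 1(ii) have low-pass actuators, which limit each run to polylogarithmically many products. Without such filters a controller can obtain more products, but it must spend operations to write them. Balancing this expense against circuit size gives a bound for every plant.

**Theorem 2.** *Fix $\gamma\ge1$. Let $(A,B,C)\in\mathcal P(M)$ and let $O$ be a Haar orthogonal matrix. With probability at least $1-1/M$, the plant $(A,BO,C)$ satisfies*
$$F_\infty(M^\gamma)\gtrsim\sum_{i=1}^k\sqrt i\,\lambda_i .$$

The rotated plant is still in $\mathcal P(M)$. For $\gamma\ge\gamma_0$, its rate therefore typically lies between $\sum_i\sqrt i\,\lambda_i$ and $\sum_i i\lambda_i$.

## V. Case Study: Using the Plant as a Coprocessor

We now take $B=O$ and $C=I$. The obvious feedback multiplies $y$ by $O^{-1}$, which takes $n^2$ multiplications per update. This turns out to be far from optimal. Neither diagonalizability nor a sector condition is needed here.

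**Theorem 3.** *Fix $\theta\in(0,1]$ and $\gamma>1$, and set $M=n$. Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|\le1$ and $h\ge\theta n$, and let $O$ be Haar orthogonal. With probability tending to one as $n\to\infty$, uniformly in $A$, the plant $(A,O,I)$ satisfies*
$$F_\infty(n^\gamma)\asymp F_2(n^\gamma)\asymp n^{3/2},\qquad F_1(n^\gamma)\gtrsim n^2 .$$
*The two-layer controller has gain $O(n)$ and does not depend on $A$.*

A short input pulse of area $v$ moves the state by about $Ov$, and an opposite pulse undoes the motion. The controller thus obtains a dense product for the price of reading and writing $n$ numbers.

Its fast layer makes about $\sqrt n$ such probes per second. Its slow layer applies a precomputed block Hankel matrix with about $n^{3/2}$ distinct entries. Together they approximate multiplication by $O^{-1}$.

Taking $A=I$ shows that the exponent in Theorem 2 cannot be improved. It also shows that a second layer can give a polynomial saving even when the plant has only one time scale.

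## VI. Conclusions and Outlook

For well-conditioned plants with sectorial poles and polynomial gain, the unstable poles determine the worst-case computation rate of multirate circuits at every depth, up to logarithmic factors. Individual plants can be polynomially cheaper because they can do part of the computation themselves.

These are scaling laws. The exponent $\gamma_0$ is large, and we have not tried to make the controllers practical. Three questions remain open. The first is the rate of an individual plant between the bounds of Theorems 1 and 2. The second is the effect of lightly damped poles. The third is the rate needed to stay within a constant factor of the baseline gain.

## Appendix A. Proofs of the Lower Bounds

**Proof of Lemma 1.** Orthonormalize the queries, discard dependent ones, and pad them to exactly $Q=\min(m,\lfloor r/2d\rfloor)$ queries. Condition on the $z^i$ and on the earlier answers. Then $O$ is a uniformly random isometry from the orthogonal complement of the earlier queries onto that of the earlier answers. The next answer is therefore uniform on the unit sphere of the latter space. It follows that the answers $g_1,\dots,g_Q$ are independent of $z^1,\dots,z^\nu$.

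Write $P(s)=\sum_{j<d}P_js^j$ and $\mathcal V=\operatorname{span}\{P_jg_l\}$. This space has dimension at most $r/2$ and is independent of the $z^i$. If run $i$ has $|x_T|\le G$, then
$$z^i+\int_0^TP(s)Ou^i_s\,ds=\Pi e^{-AT}x_T-\int_0^T\big(\Pi e^{-As}B-P(s)\big)Ou^i_s\,ds$$
has norm at most $1/4$. The integral on the left lies in $\mathcal V$.

A uniform unit vector lies within $1/4$ of a fixed subspace of codimension at least $r/2$ with probability at most $e^{-r/4}$ [20, Lemma 2.2 with $\beta=1/8$]. Independence of the $z^i$ finishes the proof. ∎

From now on $G=M^\gamma$. We use two preliminary facts.

*Counting.* A layer with period greater than $T$ keeps its registers at zero on $[0,T]$. Deleting all such layers does not change the behavior on $[0,T]$. Call the remainder the *$T$-part*, and let $s(T)$ be its size. If $m,p\le M$ and $s\le M^2$, each node and each period of a $T$-part of size at most $s$ is described by $O(\log M)$ bits. Hence
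$$\#\{T\text{-parts of size at most }s\}\le\exp(C_0s\log M).\tag{5}$$

*Bands.* For $a\in2^{\mathbb Z}$, *band $a$* consists of the poles with $a\le\operatorname{Re}\mu<2a$. There are $O(\log M)$ nonempty bands. So for each $i$, some band with $a>\lambda_i/2$ contains $r\gtrsim i$ poles.

Let the rows of $\Pi$ be an orthonormal basis of the real left invariant subspace of a band. By (P1), $\|\Pi f(A)\|\le M^2\max|f(\mu)|$ for entire $f$, where the maximum is over the band. Put
$$T=a^{-1}\ln(8GM^2).\tag{6}$$
Then $|\mu|T=O(\log M)$ on the band. Taylor expansion of $e^{-\mu s}$ now gives (4) with $d=O(\log M)$.

**Proof of Theorem 2.** Fix a band with $r$ poles. For a large constant $C_1$, set
$$s_0=\frac{r^{3/2}}{C_1d^2\log M},\qquad \nu=\Big\lfloor\frac{r^2}{16d^2s_0}\Big\rfloor,\qquad\vartheta=\frac{rT}{4ds_0}.$$
Consider the $T$-part of a controller of rate at most $s_0/T$. Its size is at most $s_0$. We simulate $\nu$ of its runs with $w=e=0$.

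The layers with period at most $\vartheta$ have total size at most $s_0\vartheta/T=r/(4d)$. They therefore drive at most that many actuators. Query the corresponding coordinate vectors once, for all runs together.

The periods of the other layers are multiples of the smallest among them. Their joint contribution to $u$ therefore changes at most $T/\vartheta$ times per run. Query each new value. This takes at most $\nu T/\vartheta\le r/(4d)$ further queries.

These queries determine $Ou_t$ causally, so the runs can be simulated. If $|u_t|$ ever exceeds $G$, abort and return zero signals. A controller of gain $G$ never aborts, and it achieves $|x_T|\le G$ in every run. By Lemma 1 and (5), the probability that some controller of rate at most $s_0/T$ has gain $G$ is at most
$$\exp(C_0s_0\log M-r\nu/4)\le e^{-r\nu/8}\le M^{-C_1/256}.$$
Outside this event, every controller of gain $G$ satisfies
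$$F\gtrsim r^{3/2}/T.\tag{7}$$
A union bound over the bands gives $F\gtrsim i^{3/2}\lambda_i$ for every $i$. Divide by $i$ and sum. ∎

**Proof of Theorem 1(ii).**

*The plant.* Let $N=\lceil\ln M\rceil$. For a band $a$ with $r$ poles, let $A_a$ be a real normal matrix with those poles, and let $O_a$ be an independent Haar matrix of order $r$. Define
$$g(s)=\prod_{j=1}^N\frac{ja}{s+ja}=\sum_{j=1}^N\frac{\rho_j}{s+ja},\qquad|\rho_j|=aj\binom Nj .$$
The plant is the direct sum over the bands of the systems
$$\dot\eta_j=-ja\,\eta_j+u_a,\qquad\bar u=\sum_j\rho_j\eta_j,\qquad\dot z=A_az+O_a\bar u,\qquad y_a=z,$$
with disturbances and sensor noise added as in (1).

The coordinate $\zeta=z+\sum_j\rho_j(A_a+jaI)^{-1}O_a\eta_j$ satisfies $\dot\zeta=A_a\zeta+g(A_a)O_au_a$, up to disturbances. This change of coordinates makes the state matrix normal. Both it and its inverse have norm $M^{O(1)}$. Also $\|g(A_a)^{-1}\|\le(1+2\kappa)^N=M^{O(1)}$.

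An unrestricted controller can run a copy of the stable filter and form an estimate $\hat\zeta$ with error $M^{O(1)}$. The feedback $u_a=-O_a^\top g(A_a)^{-1}(A_a+I)\hat\zeta$ then has gain $M^{O(1)}$. So the plant lies in $\mathcal P(M^{c_1})$, with $c_1$ depending only on $\kappa$.

*Simulation.* Fix a band, condition on the other matrices $O_b$, and take $T$ from (6). Start all states other than this band's $z$ at zero.

We have $s^Ng(s)=N!\,a^N\prod_j s/(s+ja)$, and each factor $s/(s+ja)$ has $L^\infty$ gain at most two. Hence $|\bar u^{(N)}|\le N!(2a)^NG$ as long as $|u|\le G$.

Divide $[0,T]$ into intervals of length $e^{-\gamma}/(2a)$. On each interval let $\tilde u$ be the Taylor polynomial of $\bar u$ of degree $N-1$ at the left endpoint. Then
$$|\tilde u-\bar u|\le e^{-\gamma N}G\le1 .$$
Thus $w=O_a(\tilde u-\bar u)$ is an admissible disturbance on $z$. With it, $\dot z=A_az+O_a\tilde u$.

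The filter has relative degree $N$, so its state at the left endpoint determines the $N$ Taylor coefficients. Querying these coefficients simulates a run causally, with $Q_0=O(\log^2M)$ queries. As before, abort if $|u|>G$. A controller of gain $G$ never aborts, since the disturbance is admissible up to the first such time.

Apply Lemma 1 to $(A_a,I)$ with $\Pi=I$ and $\nu=\lfloor r/(2dQ_0)\rfloor$. Suppose that $r\ge C\log^3M$ for a large constant $C$, so that $\nu\ge1$. By (5), except with probability $e^{-r\nu/8}$, every controller of gain $G$ has
$$s(T)\ge\frac{r\nu}{8C_0\log M}\gtrsim r^2 .$$
For smaller $r$, use $s(T)\ge1\gtrsim r^2$. Here $s(T)\ge1$ because zero input and $|z_0|=1$ give $|z_T|\ge8G$.

The exceptional probabilities sum to less than one. Hence there is a choice of the $O_a$ for which every controller of gain $G$ satisfies
$$s(T_i)\gtrsim i^2,\qquad T_i=2\lambda_i^{-1}\ln(8GM^2),\qquad i=1,\dots,k.\tag{8}$$

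*Layers.* Since $s(T)\le FT$, (8) gives $F\gtrsim i^2\lambda_i$ for all $i$, and so $F\gtrsim\Phi$. By (3), this proves the claim when $\ell\ge\log_2(k+1)$.

For smaller $\ell$, assign index $i$ to the slowest layer whose period is at most $T_i$. This produces at most $\ell$ consecutive groups. If $i',\dots,i''$ is the group of layer $j$, then
$$F\ge\frac{s_1+\dots+s_j}{\tau_j}\ge\frac{s(T_{i''})}{T_{i'}}\gtrsim(i'')^2\lambda_{i'} .$$
Summing over the $O(\log M)$ groups gives $F\gtrsim\Phi_\ell$. ∎

**Proof of the lower bounds in Theorem 3.** Set $T=(2/\theta)\ln(8G)$. Let $r$ be the number of singular values of $e^{AT}$ that are at least $8G=e^{\theta T/2}$. Every singular value is at most $e^T$. By Weyl's inequality, the product of those exceeding one is at least $e^{hT}$. Thus $\theta n\le r+\theta n/2$, so $r\ge\theta n/2$.

Let the rows of $\Pi$ be the corresponding right singular vectors. Since $\|A\|\le1$, (4) holds with $d=O(\log n)$. The derivation of (7) used only (4) and (5), so $F_\infty\gtrsim n^{3/2}$ with probability tending to one.

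Now consider one layer of size $s$ and period $\tau$, and put $J=\lfloor T/\tau\rfloor$. Gain $G$ requires $J\ge1$. Suppose that $sJ\le r^2/(C_1d^2\log n)$.

- If $J\le r/(2d)$, query every value of $u$ in $\nu=\lfloor r/(2dJ)\rfloor$ runs.
- If $J>r/(2d)$, then $s\le2r/(C_1d\log n)$. Query the driven actuators and take $\nu=1$.

Treat each $J$ in the first case as one family, and the whole second case as one family. For large $C_1$, (5) bounds the size of each family by $e^{r\nu/8}$. By Lemma 1, all these controllers fail except with probability $(r+1)e^{-r/8}$. Hence $F\ge sJ/T\gtrsim n^2$. ∎

## Appendix B. Constructing the Controller of Theorem 1(i)

Work in coordinates in which $A$ is normal. The symbol $\mathfrak p$ denotes a bound of the form $M^c$, where $c$ depends only on $\kappa$ and may change between occurrences. In these coordinates, $\|B\|,\|C\|,|x_0|,|w|\le\mathfrak p$. Subscripts $+$ and $-$ denote unstable and stable parts.

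Fix a power of two $\varrho\ge2e^{24}\kappa$. For a nonempty band $a$, let $E_a$ be its invariant subspace and $P_a$ the orthogonal projection onto it. Let $\hat E_a\supseteq E_a$ be the invariant subspace of the poles with $a/\varrho\le\operatorname{Re}\mu\le\varrho a$. Write $\hat P_a$ for its projection and $r_a$ for its dimension. Set $\delta_a=1/(\varrho^2a)$, so that $|\mu|\delta_a\le1/2$ on $\hat E_a$.

### A. Selecting Sensors and Actuators

**Lemma 2.** *There is $D=O(\log M)$ with the following property. For each band there are matrices $H_j:\mathbb R^p\to\hat E_a$ and $U_j:\hat E_a\to\mathbb R^m$, for $0\le j<D$, of norm at most $\mathfrak p$. Together they involve at most $r_a$ sensors and $r_a$ actuators, and on $\hat E_a$,*
$$\sum_jH_jCe^{-Aj\delta_a}=I,\qquad\sum_je^{-Aj\delta_a}\hat P_aBU_j=I .$$

*Proof.* We first show that every unit vector $z$ in the unstable subspace satisfies
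$$\sup_{s\ge0}|Ce^{-A_+s}z|\ge1/\mathfrak p,\qquad\sup_{s\ge0}|B_+^\top e^{-A_+^\top s}z|\ge1/\mathfrak p.\tag{9}$$

Suppose that an unstable vector $z'$ has $|Ce^{-A_+s}z'|\le1$ for all $s\ge0$. For large $T$, the initial state $e^{-A_+T}z'$ is admissible. Sensor noise can make it indistinguishable from the zero initial state on $[0,T]$. The two states differ by $z'$ at time $T$, so (P3) gives $|z'|\le\mathfrak p$. Scaling proves the first inequality.

For the second, start the baseline controller from $z/M$ without noise. Boundedness forces $z/M=-\int_0^\infty e^{-A_+s}B_+u_s\,ds$, with $|u|\le M$. Hence $\int_0^\infty|B_+^\top e^{-A_+^\top s}z|\,ds\ge M^{-2}$. The integrand is at most $\mathfrak p e^{-s/(\kappa M)}$, so its supremum is at least $1/\mathfrak p$.

Now let $z\in\hat E_a$ be a unit vector and put $f(s)=Ce^{-As}z$. Since $|f(s)|\le\mathfrak pe^{-as/\varrho}$, the supremum in (9) is attained at some $s=O(\delta_a\log M)$. Also $|f^{(q)}|\le\mathfrak p(2\delta_a)^{-q}$. Interpolate $f$ at $q$ consecutive multiples of $\delta_a$, beginning with the last one not exceeding $s$. Lagrange's formula and its remainder give
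$$|f(s)|\le2^q\max_j|f(j\delta_a)|+\mathfrak p\,2^{-q}.$$
A suitable $q=O(\log M)$ yields $\max_{j<D}|f(j\delta_a)|\ge1/\mathfrak p$.

Thus the stack of the matrices $Ce^{-Aj\delta_a}|_{\hat E_a}$ has least singular value at least $1/\mathfrak p$. Choose $r_a$ of its rows whose determinant has maximal modulus. By Cramer's rule, every other row is a combination of these with coefficients of modulus at most one. So the chosen submatrix has an inverse of norm at most $\mathfrak p$, and its columns define the $H_j$. The transposed argument gives the $U_j$. ∎

### B. Isolating a Band

Let $N\ge D$ be a power of two of order $\log M$, to be fixed below. The bounds denoted by $\mathfrak p$ will not depend on $N$. Put $T_a=4N/a$ and $\varepsilon=e^{-21N}$, and define
$$\phi_a(\mu)=\big(e^{-\mu/a}(1-e^{-\mu/a})\big)^N=\sum_{i=N}^{2N}\phi_ie^{-\mu i/a},\qquad\sum_i|\phi_i|=2^N .$$
On band $a$ we have $|\phi_a|\ge e^{-3N}$. By (P2),
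$$|\phi_a(\mu)|\le(2\kappa/\varrho)^N\le e^{-3N}\varepsilon\quad\text{if }\operatorname{Re}\mu>\varrho a\text{ or }|\operatorname{Re}\mu|<a/\varrho.\tag{10}$$

The matrix $\Gamma=\int_0^{\delta_a}e^{-As}ds$ has an inverse of norm at most $2/\delta_a$ on $E_a$. Taking both inverses below on $E_a$, define a measurement filter and an input waveform by
$$\mathcal H_ay(t)=\phi_a(A)^{-1}P_a\sum_{i,j}\phi_iH_j\,y(t-i/a-j\delta_a),$$
$$\mathcal U_a(s)=\sum_{i,j}\phi_i\,\mathbf 1_{[0,\delta_a)}(s-i/a-j\delta_a)\,U_j\Gamma^{-1}\phi_a(A)^{-1}.$$
The lags of $\mathcal H_a$ and the support of $\mathcal U_a$ lie in $(0,T_a)$. In each expression, the norms of the coefficients sum to at most $\mathfrak pe^{4N}$.

Let $J_a=\int e^{-A_+s}B_+\mathcal U_a(s)\,ds$, a map from $E_a$ into the unstable subspace. Use Lemma 2 on $\hat E_a$ and (10) on the remaining unstable modes. This gives
$$P_aJ_a=I,\qquad\|P_bJ_a\|\le\mathfrak p\varepsilon\quad(b\ne a).\tag{11}$$
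In the same way, if $y(t-s)=Ce^{-A_+s}z$ for an unstable vector $z$, then
$$|\mathcal H_ay(t)-P_az|\le\mathfrak p\varepsilon|z|.\tag{12}$$

Band $a$ issues a command $v_a(t)\in E_a$ at each $t\in T_a\mathbb N$, and the input is
$$u(t)=\sum_b\sum_{t'\le t}\mathcal U_b(t-t')v_b(t').$$
Here and below, $t'$ ranges over $T_b\mathbb N$.

Let $X_b$ be the unique solution of $\dot X_b=AX_b+B\mathcal U_b$ that is bounded on all of $\mathbb R$. It satisfies $\|X_b\|\le\mathfrak pe^{4N}$. For $s\le0$ it equals $-e^{A_+s}J_b$, and for $s\ge T_b$ it is a free stable motion. Define
$$\xi(t)=x(t)-\sum_b\sum_{t'\le t}X_b(t-t')v_b(t').\tag{13}$$
Between commands, $\dot\xi=A\xi+w$. A command $v_b$ makes $\xi$ jump by $J_bv_b$. In particular, $|\xi_-|\le\mathfrak p$.

Propagate $\xi_+$ backward from its left limit at $t$. For $0<s\le t$ this gives
$$y(t-s)=Ce^{-A_+s}\xi_+(t^-)+\sum_b\sum_{t'<t}CX_b(t-s-t')v_b(t')+O(\mathfrak p).\tag{14}$$
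The terms with $t'>t-s$ are exactly the jumps of $\xi$ propagated backward. Thus a command of band $b$ enters $\mathcal H_ay(t)$ through the known kernel $W_{ab}(t-t')$, where $W_{ab}=\mathcal H_a(CX_b)$.

### C. Compressing the Interaction Between Bands

The next lemma separates the time dependence of this kernel from its matrix coefficients. It is the reason that a pair of bands can be handled at the slower of their two rates.

**Lemma 3.** *Let $\bar T=\max(T_a,T_b)$. There are a constant $c_2$ and an approximation*
$$\tilde W_{ab}(\Delta)=\sum_{q=1}^R\psi_q(\Delta)W_q,\qquad R=O(\log^4M),\qquad\|W_q\|\le\mathfrak pe^{8N},$$
*such that, for every $t$,*
$$\sum_{t'<t}\|(W_{ab}-\tilde W_{ab})(t-t')\|\le\mathfrak pe^{4N}\varepsilon .$$
*Each $\psi_q$ is bounded by one. It is a power of an affine function on a subinterval of $(0,c_2\bar T]$, and zero elsewhere.*

*Proof.* For $\Delta\ge2\bar T$, the filter $\mathcal H_a$ sees only a free stable motion of $X_b$. By (10), the stable modes with $|\operatorname{Re}\mu|<a/\varrho$ contribute at most
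$$\mathfrak pe^{4N}\varepsilon\,e^{-(\Delta-2\bar T)/(\kappa M)}.$$
The other stable modes contribute at most $\mathfrak pe^{8N}e^{-a(\Delta-2\bar T)/\varrho}$. We have $a\bar T\ge4N$, and commands are spaced at least $1/\mathfrak p$ apart. For a large constant $c_2$, the terms with $\Delta>c_2\bar T$ therefore sum to at most $\mathfrak pe^{4N}\varepsilon$.

The filter has $O(\log M)$ distinct lags, and $\mathcal U_b$ has $O(\log M)$ breakpoints. So $(0,c_2\bar T]$ splits into $O(\log^2M)$ intervals on which all the shifted inputs are constant. On such an interval, $W_{ab}$ is a constant plus a sum over the poles of matrices times $e^{-\omega s}$. Here $s$ is the distance to the left endpoint for a stable pole and to the right endpoint for an unstable pole. The exponents satisfy $|\omega|\le\min(M,\kappa\operatorname{Re}\omega)$, and the matrices have total norm at most $\mathfrak pe^{8N}$.

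Cover the range of $s$ by $[0,1/(2M)]$ and by cells $[s_0,s_1]$ with $s_1=(1+1/(2\kappa))s_0$. This takes $O(\log M)$ cells. On a cell of the second kind, the Taylor term of order $j$ of $e^{-\omega s}$ about $s_0$ is bounded by
$$e^{-s_0\operatorname{Re}\omega}\frac{(s_0\operatorname{Re}\omega/2)^j}{j!}\le2^{-j}.$$
The bound $2^{-j}$ also holds on the first cell. Truncation at degree $O(\log M)$ therefore approximates $W_{ab}$ within $\varepsilon$.

Take the monomials $((s-s_0)/(s_1-s_0))^j$, restricted to their cells and intervals, as the $\psi_q$. Take the real parts of their coefficients as the $W_q$. At most $\mathfrak p$ commands have $0<\Delta\le c_2\bar T$, which completes the bound. ∎

### D. The Control Law and Its Gain

Set $v_a(0)=0$ and $\hat\xi_a(0)=0$. For positive $t\in T_a\mathbb N$, put
$$\hat\xi_a(t)=\mathcal H_ay(t)-\sum_b\sum_{t'<t}\tilde W_{ab}(t-t')v_b(t').$$
For all $t\in T_a\mathbb N$, put
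$$v_a(t+T_a)=-e^{AT_a}\big(\hat\xi_a(t)+v_a(t)\big).\tag{15}$$
We allow rounding errors of norm at most one in each command and in $u$. The error in $u$ is absorbed into $w$, and (13) uses the rounded commands.

Fix a finite time interval. Let $\Xi$ be the supremum over it of $|\xi_+|$ and of all $|v_a|$, and set $\xi(0^-)=x_0$. By (12), (14) and Lemma 3, for $t\in T_a\mathbb N$,
$$|\hat\xi_a(t)-P_a\xi(t^-)|\le\mathfrak pe^{4N}(1+\varepsilon\Xi).\tag{16}$$

One period $T_a$ contains at most $\mathfrak p$ commands. On $E_a$ we have $\|e^{As}\|\le e^{8N}$ for $0\le s\le T_a$. Hence (11) gives
$$\big|P_a\xi(t+s)-e^{As}\big(P_a\xi(t^-)+v_a(t)\big)\big|\le\mathfrak pe^{8N}(1+\varepsilon\Xi)\tag{17}$$
for $0\le s<T_a$, and also for the left limit at $s=T_a$.

Equations (15)–(17) imply that, at every command time,
$$|P_a\xi(t^-)+v_a(t)|\le\mathfrak pe^{12N}(1+\varepsilon\Xi).$$
A second use of (17) bounds $P_a\xi$, and then $v_a$, by $\mathfrak pe^{20N}(1+\varepsilon\Xi)$. Therefore
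$$\Xi\le\mathfrak pe^{20N}+\mathfrak pe^{-N}\Xi .$$
Choose $N=O(\log M)$ so that the last coefficient is at most $1/2$. Then $\Xi\le M^{O(1)}$, whatever the time interval. Each $X_b$ decays at rate at least $1/(\kappa M)$ after $T_b$. By (13), $|x|$ and $|u|$ are at most $M^{O(1)}$.

### E. Computation Rate

The command $v_a(t+T_a)$ uses only data available at time $t$, so a full period is available to compute it. Filtering the measurements, evaluating (15) and generating the waveform take $\lesssim r_a^2$ operations. The interaction terms are computed as follows.

- If $b\le a$, band $b$ computes the vectors $W_qv_b(t')$ along with each command and stores them for $c_2+1$ periods. Band $a$ combines them with the scalar weights $\psi_q(t-t')$.
- If $b>a$, band $b$ accumulates $\sum_{t'}\psi_q(t-t')v_b(t')$ for the $O(1)$ relevant times $t\in T_a\mathbb N$. Band $a$ multiplies the finished sums by the $W_q$.

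In both cases the slower band does the matrix products. The faster band does only scalar–vector operations in its own dimension. The weights $\psi_q$ are computed from a counter with polylogarithmically many gates.

Every band at least as fast as $a$ has dimension at most $\mathcal N(a/\varrho)$, and $r_a\le\mathcal N(a/\varrho)$. So all the work of band $a$ takes $\lesssim\mathcal N(a/\varrho)^2$ arithmetic operations. Coefficients, stored values and the lengths of all sums are at most $M^{O(1)}$. Words of $O(\log M)$ bits therefore meet the rounding tolerance. They also prevent overflow, by induction on time.

Take a minimizing division in (2). Assign band $a$ to the layer $j$ with $k_{j-1}<\mathcal N(a/\varrho)\le k_j$. Then $a\le\varrho\lambda_{k_{j-1}+1}$.

Give each nonempty layer the period $\delta_a$ of its fastest band. These periods are powers of two, and $1/\tau_j\le\varrho^3\lambda_{k_{j-1}+1}$. At each tick the layer evaluates the circuits of all its bands, and a counter selects which results to store. Each computation takes at most a few ticks, while $T_a$ contains at least $4N\varrho^2$ ticks.

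Hence $s_j\lesssim k_j^2$ and $F\lesssim\Phi_\ell$. All integer parameters are at most $M^{O(1)}$, so $F_\ell(M^{\gamma_0})\lesssim\Phi_\ell$ for a suitable $\gamma_0$. ∎

## Appendix C. The Two-Layer Controller of Theorem 3

### A. Factoring the Inverse

**Lemma 4.** *Let $L=\lceil\sqrt n\rceil$. With probability tending to one, there are $q=O(\sqrt n\log^2n)$ and a matrix $S\in\mathbb R^{n\times q}$, whose columns are coordinate vectors, such that*
$$K_\pm=\beta\,[\,S,\ O^{\pm1}S,\ \dots,\ O^{\pm(L-1)}S\,],\qquad\beta=\sqrt{n/(qL)},$$
*satisfy $\|K_\pm K_\pm^\top-I\|\le1/50$.*

*Proof.* For $n\ge4j$ we have $\mathbb E(\operatorname{tr}O^j)^2\le j+1$ [21]. By Markov's inequality, $|\operatorname{tr}O^j|\le\sqrt n\log n$ for all $1\le j<L$, with probability $1-O(\log^{-2}n)$.

By conjugation invariance, $(O^j)_{ii}-\operatorname{tr}(O^j)/n$ has the law of $z^\top O^jz-\operatorname{tr}(O^j)/n$, where $z$ is an independent uniform unit vector. By Lévy's concentration inequality, its modulus exceeds $t$ with probability at most $2e^{-cnt^2}$. So with probability tending to one, $|(O^j)_{ii}|\le2\log n/\sqrt n$ for all $i$ and all $1\le j<L$.

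Fix such an $O$, and put $Y_i^\pm=\sum_{j<L}O^{\pm j}e_ie_i^\top O^{\mp j}$, where $e_i$ is a coordinate vector. The Gram matrix of the vectors $O^{\pm j}e_i$ has absolute row sums $O(\log n)$. Hence $\|Y_i^\pm\|\le b$ for some $b=O(\log n)$. For uniform $i$, the mean of $Y_i^\pm$ is $(L/n)I$.

Draw $q$ indices independently. By the matrix Chernoff bound [22], each of the two sums of the $Y_i^\pm$ is within relative error $\delta$ of its mean, except with probability $2n\exp(-\delta^2qL/(3nb))$. Take $\delta=1/50$ and a sufficiently large $q=O(\sqrt n\log^2n)$. ∎

Put $H=K_+^\top O^{-1}K_-$. Lemma 4 gives $\|K_\pm\|\le1.01$, $\|H\|\le1.02$ and
$$\|K_+HK_-^\top-O^{-1}\|\le1/20.\tag{18}$$
Each of the three factors is easy to apply.

- $K_-^\top v=\beta(S^\top O^jv)_{j<L}$ needs $L-1$ products with $O$.
- Block $(i,j)$ of $H$ is $\beta^2S^\top O^{-i-j-1}S$, so $H$ is block Hankel. The fast Fourier transform applies it in $O(q^2L+qL\log L)\lesssim n^{3/2}$ operations.
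- $K_+c$ is given by the recursion $v\leftarrow Ov+\beta Sc_j$ for $j=L-1,\dots,0$, starting from zero. This needs $L-1$ nontrivial products with $O$, and every intermediate vector has norm at most $1.01|c|$.

### B. The Controller

Let $c_0$ be a small absolute constant, and let $\tau$ be the power of two in $(c_0/(2L),\,c_0/L]$. The fast layer has period $\tau$ and the slow layer has period $4L\tau$.

A *probe* of $v$ applies $u=v/\tau$ for one tick and $u=-v/\tau$ for the next. It returns the increment of $y$ over the first of these ticks. Including latency, it takes three ticks. If $|x|\le X$ during the probe, the result differs from $Ov$ by at most
$$\eta=\tau(X+1)+4,$$
including sensor noise and rounding. The input integrates to zero over each probe.

One cycle consists of four slow periods.

1. The fast layer reads $v_0=y$ and computes $K_-^\top v_0$, using probes for the products with $O$.
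2. The slow layer applies $H$.
3. The fast layer applies $K_+$, again using probes, and obtains a vector $v$.
4. The fast layer applies $u=-v/\tau$ for one tick.

The fast layer stores $O(n+qL)$ words and does $\lesssim n$ work per tick. The slow layer has size $\lesssim n^{3/2}$. Both layers therefore have rate $\lesssim n^{3/2}$.

### C. The Gain

Let $x$ be the state at the start of a cycle, and let $X$ be the maximum norm of the state during that cycle.

An error $\epsilon$ in one probe of Step 1 changes the collected vector by a shifted truncation of $K_-^\top\epsilon$. This change has norm at most $1.01|\epsilon|$. An error in Step 3 is subsequently multiplied only by powers of $O$. By (18),
$$|v-O^{-1}x|\le|x|/20+O(L\eta).$$
For the same reasons, every probed vector, and $v$ itself, has norm at most $2|x|+O(L\eta)$. Moreover, $L\eta\le c_0X+5L$.

The cycle lasts at most $16c_0$ seconds. At any time within it, the integral of $u$ since the start of the cycle is bounded by the current probe vector or by $v$. Hence
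$$X\le3|x|+16c_0(X+1)+O(c_0X+L).$$
For small $c_0$ this gives $X\le4|x|+O(L)$. The state $x^+$ at the end of the cycle then satisfies
$$|x^+|\le|x-Ov|+16c_0(X+1)\le|x|/2+O(L).$$
By induction, $|x_t|=O(\sqrt n)$ and $|u_t|=O(n)$ for all $t$.

Words of $O(\log n)$ bits suffice to prevent overflow and to keep each rounding error below one, including the error of the Fourier transforms. The gain and all integer parameters are at most $n^\gamma$ for large $n$. Thus $F_2(n^\gamma)\lesssim n^{3/2}$. Together with the lower bounds of Appendix A, this proves Theorem 3. ∎
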